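# ABOUT UNIFORMLY OPTIMAL CHOICE OF THE WINDOW IN THE KERNEL ESTIMATE OF A SQUARE INTEGRABLE DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract*

Let the kernel of the Rosenblatt–Parzen estimate be any function in $L_1\cap L_2$ with unit integral whose Fourier transform is not identically 1 near the origin. We construct a data-driven scalar or matrix window whose mean integrated square error is equivalent to that of the best nonrandom window, uniformly over all square integrable densities. The kernel may also be selected, from any compact family of such kernels. The condition on the Fourier transform is necessary if the selected window is to minimize the mean error function asymptotically. For scalar windows and a radially nonincreasing transform, it is also necessary for optimality of the resulting estimate. Cross-validation can fail under our assumptions.

*Key words and phrases*: Kernel estimate; window matrix; mean integrated square error; oracle inequality; superkernel.

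*AMS subject classification*: 62G07, 62G20.

**1.** Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^p$ with a common unknown density $f\in L_2$, and let $\|\cdot\|$ be the $L_2$ norm. A *kernel* is a real function $K\in L_1\cap L_2$ with $\int K=1$. A *window* is a nonsingular $p\times p$ matrix $A$. For $\theta=(K,A)$ put

$$f_n(x,\theta)=\frac1n\sum_{i=1}^nK_A(x-X_i),\qquad K_A(x)=|\det A|\,K(Ax),$$

and denote the mean integrated square error by

$$U(\theta)=E\|f_n(\cdot,\theta)-f\|^2 .$$

Throughout, $\theta$ ranges over $\Theta=\mathcal K\times\mathcal A$. Here $\mathcal K$ is a nonempty set of kernels, compact in $L_1\cap L_2$, and $\mathcal A$ is any set of windows containing the scalar windows $aI$, $a>0$. The classical case is that of one kernel and scalar windows. Put $U_n^*=\inf_\Theta U(\theta)$.

A *rule* is a sequence of statistics $\hat\theta_n=(\hat K_n,\hat A_n)$ with values in $\Theta$. We measure its quality by

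$$R_n=E\|f_n(\cdot,\hat\theta_n)-f\|^2,\qquad R_n'=E\,U(\hat\theta_n).$$

The first quantity is the error of the estimate actually used. The second shows how nearly $\hat\theta_n$ minimizes the nonrandom function $U$.

Absava [1, Theorem 3], extending a theorem of Nadaraya [2], constructed a scalar plug-in window for which $R_n$ is equivalent to the error at the asymptotically optimal window $a_n^0$. There $f$ has bounded, continuous, square integrable derivatives of order $s$. The kernel is a product of smooth even kernels of order $s$ and satisfies a majorant condition. A recent plug-in result for weak second derivatives is in [3].

Stone [4] dispensed with smoothness of $f$. He proved almost sure optimality of cross-validation when $f$ and its marginals are bounded, for a class of symmetric, compactly supported Hölder kernels. Wegkamp [5] obtained $\limsup R_n/U_n^*\le1$ for each bounded density. Oracle inequalities with leading constant near 1 are known for kernels with monotone Fourier transform [6], for finite families of kernels and windows [7, 8], and for finite families of matrices [9]. Their remainders depend on $\sup f$. Birgé [10] treats unbounded densities by model selection, up to constant factors.

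We remove every condition on $f$ except $f\in L_2$, and keep a single condition on the kernels. Call a kernel *flat* if its Fourier transform equals 1 in a neighbourhood of the origin. If $\mathcal K$ contains no flat kernel, we construct a rule for which

$$\sup_{f}\left(\left|\frac{R_n}{U_n^*}-1\right|+\left|\frac{R_n'}{U_n^*}-1\right|\right)\to0\qquad(n\to\infty),\tag{1}$$

the supremum being over **all** densities in $L_2(\mathbb R^p)$. The kernels need not be bounded, continuous or symmetric, and need not have moments. No bound is placed on the eigenvalues of the windows or on the entropy of $\mathcal K$.

If $\mathcal K$ contains a flat kernel, no rule gives $R_n'\sim U_n^*$ even for each Schwartz density separately. For $R_n$ alone we prove the same impossibility in the classical case, when the transform is real and radially nonincreasing (Theorem 2). Theorem 3 shows that cross-validation cannot replace our rule.

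Several ideas have earlier sources. A frequency cut-off in the cross-validation criterion was used by Chiu [11], and splitting of the sample in [5] and by Devroye and Lugosi [12]. The connection between flat kernels and the rate $1/n$ is studied in [13]. The impossibility proof is akin to the conflict between consistent and efficient model selection described by Yang [14].

**2.** We begin with notation and auxiliary statements. Write $\lambda_G(t)=\int e^{it\cdot x}G(x)\,dx$ and $\varphi=\lambda_f$. Integrals and norms of functions of $t$ are taken with respect to $d\mu=(2\pi)^{-p}dt$, so that $\|\lambda_G\|=\|G\|$. The operator norm of a matrix $B$ is $|B|$.

By compactness, the transforms of the members of $\mathcal K$ are uniformly bounded and tend to zero at infinity uniformly. Also $\|K\|$ is bounded away from $0$ and $\infty$ on $\mathcal K$.

None of the following kernels is flat:

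- nonnegative kernels;
- compactly supported kernels, whose transforms are analytic;
- kernels with $\int|x|^s|K|<\infty$ and a nonzero moment of some integer order $s\ge1$.

The last group contains all the kernels of [1].

For $G\in L_1\cap L_2$ put

$$M(G)=\|(1-\lambda_G)\varphi\|^2+\|G\|^2/n .$$

The decomposition into bias and variance gives

$$0\le M(K_A)-U(K,A)=\|K_A*f\|^2/n\le C\|f\|^2/n.\tag{2}$$

If a random vector $V$ has a nonnegative characteristic function $\varphi_V$, then

$$\int_{|t|\le r}\varphi_V\,d\mu\le C(r)\,P\{|V|\le1\}.\tag{3}$$

Indeed, a multiple $\Psi$ of the convolution square of a narrow, smooth, even bump is supported in the unit ball, has $\lambda_\Psi\ge0$, and has $\lambda_\Psi\ge1$ for $|t|\le r$. It remains to use $E\Psi(V)=\int\lambda_\Psi\varphi_V\,d\mu$.

**Lemma 1.** *Let $\varrho_n$ be the infimum of $nU(K,A)/\|f\|^2$ over all densities $f\in L_2$, all $K\in\mathcal K$ and all nonsingular $A$. Then $\varrho_n\ge\varrho_1>0$. If $\mathcal K$ contains no flat kernel, then $\varrho_n\to\infty$.*

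**Proof.** A linear change of variables reduces the infimum to $A=I$. The quantity $nU$ is nondecreasing in $n$, so $\varrho_n\ge\varrho_1$.

Suppose $\varrho_1=0$. Then there are $K_j\to K$ in $\mathcal K$ and densities $g_j$ with

$$\int\|K_j(\cdot-x)-g_j\|^2g_j(x)\,dx=o(\|g_j\|^2).$$

So some translate of $K_j$ is within $o(\|g_j\|)$ of $g_j$. After translating $g_j$ and passing to a subsequence, $g_j\to K$ in $L_2$ and almost everywhere. Thus $K\ge0$, and Fatou's lemma gives $\int\|K(\cdot-x)-K\|^2K(x)\,dx=0$. This is impossible, since a nonzero function in $L_2$ has no nonzero period.

Now suppose $\varrho_n$ is bounded. By (2), along a subsequence there are $K_n\to K$ in $\mathcal K$ and densities $g_n$ with

$$n\|K_n*g_n-g_n\|^2+\|K_n\|^2\le C\|g_n\|^2 .$$

Since $\|K_n*g_n\|\le\|K_n\|$, the norms $\|g_n\|$ are bounded away from $0$ and $\infty$. Consequently $\|K*g_n-g_n\|\to0$.

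Choose $r$ with $|\lambda_K|\le1/2$ for $|t|>r$. Then $\int_{|t|\le r}|\lambda_{g_n}|^2d\mu$ stays bounded away from zero. By (3), applied to the difference of two observations, some unit ball has $g_n$-probability at least $c>0$. Translate this ball to the origin and let $g$ be a weak limit point of $g_n$ in $L_2$. Then $g\ge0$, $c\le\int g\le1$ and $K*g=g$. The function $\lambda_g$ is continuous and nonzero near the origin, so $K$ is flat. □

From here to the end of the proof of Theorem 1 we fix $\delta\in(0,1/40]$. Positive constants $c,C$ depend only on $p,\mathcal K,\delta$, unless stated otherwise. In Lemmas 2–6 we assume

$$\|f\|=1,\qquad m=\lfloor\delta^4n\rfloor\ge4p .$$

In particular, $m\ge\delta^4n/2$, and the density of $X_1-X_2$ is at most 1.

The next lemma locates every useful window, up to a bounded factor, by means of differences of observations.

**Lemma 2.** *There is $\rho=\rho(p,\mathcal K,\delta)\ge2$ with the following property. Put $\mathcal B=\{B:|B|\le\rho,\ |B^{-1}|\le\rho\}$. If $K\in\mathcal K$ and $M(K_A)\le1-\delta$, then with probability at least $1-\delta M(K_A)-C/n$ we have $AY\in\mathcal B$ for some matrix $Y$ whose columns are differences $X_i-X_j$, $i,j\le m$.*

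**Proof.** Put $D=|\det A|$. Then $D\le CnM(K_A)\le Cn$. Choose $r_0$ so that $|\lambda_K(t)|\le\delta/4$ for $|t|>r_0$ and all $K\in\mathcal K$. Since $\lambda_{K_A}(t)=\lambda_K(A^{-T}t)$,

$$1-\delta\ge(1-\delta/2)\int_{|A^{-T}t|>r_0}|\varphi|^2d\mu .$$

Hence

$$\int_{|t|\le r_0}|\varphi(A^Tt)|^2d\mu\ge\frac{\delta}{2D}.$$

By (3), the vector $V=A(X_1-X_2)$ satisfies $P\{|V|\le1\}\ge c/D$. Its density is at most $1/D$. So there is a constant $\sigma\in(0,1)$ such that, for every hyperplane $H$ through the origin, the symmetric set

$$F=\{v:|v|\le1,\ \operatorname{dist}(v,H)>\sigma\}$$

has $q=P\{V\in F\}\ge c/D$, with a smaller $c$. The Cauchy–Schwarz inequality also gives $\sup_yP\{A(y-X_1)\in F\}\le CD^{-1/2}$.

In a group of $\lfloor m/p\rfloor$ observations, consider the proportion of pairs with $A(X_i-X_j)\in F$. This U-statistic has mean $q$ and variance at most $Cq(D^{-1/2}/n+1/n^2)$. By Chebyshev's inequality it vanishes with probability at most

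$$C(\sqrt D/n+D/n^2)\le C\sqrt D/n .$$

Apply this successively to $p$ disjoint groups, each time with a hyperplane containing the vectors already found. The total probability of failure is at most $C\sqrt D/n\le\delta M(K_A)+C/n$. On success the columns of $AY$ have length at most 1 and $|\det AY|\ge\sigma^p$. Thus $\rho=\max(2,p^{p/2}\sigma^{-p})$ suffices. □

The set $\mathcal K'=\{K_B:K\in\mathcal K,\ B\in\mathcal B\}$ is compact in $L_1\cap L_2$. Fix $r$ such that all its transforms have modulus at most $\delta$ for $|t|>r$. For a nonsingular $Q$ define a *cell* and its ellipsoid by

$$\mathcal C(Q)=\{K_{BQ}:K\in\mathcal K,\ B\in\mathcal B\},\qquad S_Q=\{t:|Q^{-T}t|\le r\}.$$

For $G\in\mathcal C(Q)$ we have

$$|\lambda_G|\le\delta\ \text{ outside }S_Q,\qquad \mu(S_Q)\le C\|G\|^2\le CnM(G).\tag{4}$$

We also regard $\{0\}$ as a cell, with empty ellipsoid. Note that $M(0)=1$.

**Lemma 3.** *Let $1\le\ell\le n/16$. If $K,K'\in\mathcal K$, $nM(K_A)\le\ell$ and $nM(K'_{A'})\le\ell$, then $|AA'^{-1}|\le C\ell$. The functions $K_A$ with $K\in\mathcal K$ and $nM(K_A)\le\ell$ can be covered by $C\ell^{2p^2}$ nonrandom cells.*

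**Proof.** By (4), the integral of $|\varphi|^2$ outside $S_A$ is at most $4M(K_A)\le1/4$. The same holds for $S_{A'}$. Since $\|\varphi\|=1$ and $|\varphi|\le1$, we obtain $\mu(S_A\cap S_{A'})\ge1/2$.

The map $A^{-T}$ takes $S_A$ to a ball of radius $r$. It takes $S_{A'}$ to an ellipsoid with least semiaxis $r/|AA'^{-1}|$. Therefore

$$\frac12\le\frac{C|\det A|}{|AA'^{-1}|}\le\frac{C\ell}{|AA'^{-1}|},$$

which is the first assertion.

Fix $A'$. By symmetry, all the matrices $B=AA'^{-1}$ in question satisfy $|B|,|B^{-1}|\le C_0\ell$ for a constant $C_0$. A maximal $(2C_0\ell)^{-1}$-separated subset $\{B_j\}$ of them has at most $C\ell^{2p^2}$ members. For each $B$ there is $j$ with $|BB_j^{-1}-I|\le1/2$. Then $BB_j^{-1}\in\mathcal B$ and $K_A\in\mathcal C(B_jA')$. □

We need the Rosenthal inequality for degenerate U-statistics.

**Lemma 4** (see [15]). *Let $H$ be bounded and symmetric, with $EH(y,X_1)=0$ for all $y$. For $j\ge2$, writing $H_{12}=H(X_1,X_2)$,*

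$$E\Big|\sum_{i\ne l\le m}H(X_i,X_l)\Big|^j\le C(j)\Big\{m^j(EH_{12}^2)^{j/2}+m^{1+j/2}E\big(E[H_{12}^2\mid X_1]\big)^{j/2}+m^2E|H_{12}|^j\Big\}.$$

In the next lemma a bound on the volume of the spectrum takes the place of a bound on $\sup f$.

**Lemma 5.** *Let $Z$ be the empirical characteristic function of $m$ observations minus $\varphi$. Let $\ell\ge1$, $\varepsilon>0$, $k\ge1$, and let $S$ be a set with $d=\mu(S)\le C_1\ell$. The following bounds hold with $C$ depending also on $C_1,\varepsilon,k$.*

*(a) If $\psi$ is real and even and $|\psi|\le C_1\mathbf 1_S$, then*

$$P\Big\{\Big|\int\psi\,(|Z|^2-1/m)\,d\mu\Big|>\frac{\varepsilon\ell}n\Big\}\le C(\ell^{-k}+n^{-k}d\,\ell^{-2}).$$

*(b) If $v$ vanishes outside $S$ and $\|v\|^2\le C_1\min(1,\ell/n)$, then*

$$P\Big\{\Big|\operatorname{Re}\int vZ\,d\mu\Big|>\frac{\varepsilon\ell}n\Big\}\le C\ell^{-k}.$$

**Proof.** We may assume that $\ell$ exceeds a large constant.

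(a) Put $\xi_y(t)=e^{it\cdot y}-\varphi(t)$ and $H(y,z)=\int\psi\,\xi_y\bar\xi_z\,d\mu$. The integral under study equals

$$\frac1{m^2}\sum_{i\ne l}H(X_i,X_l)+\frac1{m^2}\sum_i\int\psi\,(|\xi_{X_i}|^2-1)\,d\mu .$$

Since $\big||\xi_y|^2-1\big|\le3|\varphi|$, the second term is at most $C\sqrt\ell/n\le\varepsilon\ell/(2n)$ in modulus.

The function $H$ is the degenerate Hoeffding projection of $\Psi(y-z)$, where $\Psi(y)=\int\psi(t) e^{it\cdot y}d\mu$. We have $\sup|\Psi|\le Cd$ and $\|\Psi\|^2\le Cd$. Hence

$$|H|\le Cd,\qquad EH_{12}^2\le E\Psi^2(X_1-X_2)\le Cd,$$

$$EH^2(y,X_1)\le2E\Psi^2(y-X_1)+2\sup|\Psi*f|^2\le2\|\Psi^2\|+2\|\Psi\|^2\le C\ell^{3/2}.$$

By Lemma 4 and Markov's inequality, the probability is at most

$$C(n\ell)^{-j}\big(n^j\ell^{3j/4}+n^2d\,\ell^{j-2}\big).$$

Take $j=4k$.

(b) The integral is the centred sample mean of $q(y)=\int v(t)e^{it\cdot y}d\mu$. We have $\sup|q|\le\sqrt d\,\|v\|\le C\sqrt\ell$. Using $2|v(s)v(t)|\le|v(s)|^2+|v(t)|^2$, we also get

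$$E|q(X_1)|^2=\iint v(s)\overline{v(t)}\,\varphi(s-t)\,d\mu(s)\,d\mu(t)\le\|v\|^2\sup_s\int_S|\varphi(s-t)|\,d\mu(t)\le\frac{C\ell^{3/2}}n .$$

Bernstein's inequality bounds the probability by $2\exp(-c\sqrt\ell)$. □

**3.** We now construct the rule. The first $m$ observations supply the candidates, and the first $2m$ decide between them. The final estimate uses all $n$ observations.

Fix a sequence dense in $\Theta$. By continuity, the infimum of $U$ along it is $U_n^*$. For a member $(K,A)$ of this sequence, call $K_A$ a *candidate* if $AY\in\mathcal B$ for some matrix $Y$ whose columns are differences of $X_1,\dots,X_m$. The zero function is also a candidate. The candidates lie in at most $m^{2p}+1$ cells, which depend only on $X_1,\dots,X_m$.

Put $\chi(y)=\min\{1,\max(y-1,0)\}$ and

$$\tilde\lambda_G=\lambda_G\,\chi(|\lambda_G|/\delta),\qquad w_G=|1-\tilde\lambda_G|^2 .$$

For $G\in\mathcal C(Q)$, both $\tilde\lambda_G$ and $w_G-1$ vanish outside $S_Q$. The truncation acts only where $|\lambda_G|\le2\delta$, so

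$$|\lambda_G-\tilde\lambda_G|\le4\delta|1-\lambda_G|,\qquad\big|w_G-|1-\lambda_G|^2\big|\le9\delta|1-\lambda_G|^2.\tag{5}$$

Let $\varphi_1$ be the empirical characteristic function of $X_1,\dots,X_{2m}$, and $\varphi_2$ that of $X_{m+1},\dots,X_{2m}$. The criterion is

$$\Gamma(G)=\frac{\|G\|^2}n+\int(w_G-1)\Big(|\varphi_2|^2-\frac1m\Big)d\mu+\Pi(G),\qquad\Pi(G)=\delta^6\|\lambda_G\varphi_1-\tilde\lambda_G\varphi_2\|^2 .$$

It is bounded on each cell. Fix $K^0\in\mathcal K$ and put

$$a_0=n^{-1/p}\big/\max(|X_1-X_2|,|X_3-X_4|).$$

Let $\hat G$ be the first candidate, with zero listed first, at which $\Gamma$ is within $a_0^p$ of its infimum over the candidates. If $\hat G\ne0$, let $\hat\theta_n$ be the corresponding pair $(K,A)$. If $\hat G=0$, or if $m<4p$, put $\hat\theta_n=(K^0,a_0I)$. This is a measurable rule that does not involve $f$.

When $\|f\|=1$, the maximum in the definition of $a_0$ is at most $y$ with probability at most $Cy^{2p}$. Therefore

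$$Ea_0^p\le C/n.\tag{6}$$

Let $G_*$ be a candidate depending only on $X_1,\dots,X_m$. With $Z=\varphi_2-\varphi$ put

$$\Delta(G)=\Big|\int(w_G-1)\Big(|Z|^2-\frac1m\Big)d\mu\Big|+\Big|\int|\tilde\lambda_G|^2\Big(|Z|^2-\frac1m\Big)d\mu\Big|+2\Big|\operatorname{Re}\int(w_G-w_{G_*})\bar\varphi Z\,d\mu\Big| .$$

**Lemma 6.** *There is a random variable $T\ge1$ with $ET\le C$ such that, for all candidates $G$,*

$$\Delta(G)\le2\delta\big(M(G)+M(G_*)+T/n\big).$$

**Proof.** We argue conditionally on $X_1,\dots,X_m$, which are independent of $Z$. Let $\ell\ge\max(1,nM(G_*))$. Fix a cell with ellipsoid $S$, and let $\mathcal G$ be the set of its members with $nM(G)\le\ell$. Suppose $\mathcal G$ is nonempty. Then $d=\mu(S)\le C\ell$ by (4). We first show that, with $k=2p^2+2$,

$$P\Big\{\sup_{G\in\mathcal G}\Delta(G)>\frac{\delta\ell}n\Big\}\le C(\ell^{-k}+n^{-k}d\,\ell^{-2}).\tag{7}$$

The transforms of the members of $\mathcal K'$ form a compact set in the uniform norm. This norm is invariant under linear substitutions, and the truncation is a Lipschitz map. Hence $\mathcal G$ contains an $\varepsilon$-net for the distance $\sup|\tilde\lambda_G-\tilde\lambda_{G'}|$ whose size is bounded in terms of $\varepsilon,p,\mathcal K,\delta$ alone.

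For $G\in\mathcal G\cup\{G_*\}$ we have $w_G\le C$ and, by (5), $\|\sqrt{w_G}\,\varphi\|^2\le2\ell/n$. Thus $v=(w_G-w_{G_*})\bar\varphi$ satisfies $\|v\|^2\le C\min(1,\ell/n)$. By (4), $v$ vanishes outside a set of measure at most $C\ell$.

Apply Lemma 5 at the points $G'$ of the net, and also to $\psi=\mathbf 1_S$. Outside an event whose probability is bounded as in (7),

$$\Delta(G')\le\frac{\delta\ell}{2n}\ \text{ on the net},\qquad\|Z\mathbf 1_S\|^2\le\frac dm+\frac\ell n\le\frac{C\ell}n .$$

If $G\in\mathcal G$ is within $\varepsilon$ of $G'$, then

$$|w_G-w_{G'}|\le\varepsilon\big(\sqrt{w_G}+\sqrt{w_{G'}}\big)\mathbf 1_S,\qquad\big||\tilde\lambda_G|^2-|\tilde\lambda_{G'}|^2\big|\le C\varepsilon\mathbf 1_S .$$

The Cauchy–Schwarz inequality now gives

$$|\Delta(G)-\Delta(G')|\le C\varepsilon\Big(\|Z\mathbf 1_S\|^2+\frac dm+\sqrt{\frac\ell n}\,\|Z\mathbf 1_S\|\Big)\le\frac{C_2\varepsilon\ell}n ,$$

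where $C_2$ does not depend on $\varepsilon$. The choice $\varepsilon=\delta/(2C_2)$ proves (7).

Let $\ell$ run over the powers of 2 not less than $\max(1,nM(G_*))$. Call $\ell$ *bad* if some candidate has $nM(G)\le\ell$ and $\Delta(G)>\delta\ell/n$. Let $T$ be 1 plus the sum of the bad values.

By Lemma 3 and (7), the values $\ell\le n/16$ contribute at most $C\sum_\ell\ell^{1+2p^2-k}\le C$ to $ET$. For $\ell>n/16$ we use the at most $m^{2p}+1$ cells containing the candidates. Each of them contributes at most

$$C\sum_{\ell\ge c\max(n,d)}\big(\ell^{1-k}+n^{-k}d/\ell\big)\le Cn^{1-k}.$$

Since $k\ge2p+1$, we get $ET\le C$.

Finally, for a candidate $G$, the least power of 2 exceeding $\max(nM(G),nM(G_*),T)$ is not bad. This gives the assertion. □

**Theorem 1.** *Let $\mathcal K$ be any compact set of kernels, flat or not, and let $\eta>0$. For sufficiently small $\delta=\delta(\eta)$ the rule above satisfies*

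$$|R_n-U_n^*|+|R_n'-U_n^*|\le\eta\,U_n^*+C(p,\mathcal K,\eta)\frac{\|f\|^2}n\tag{8}$$

*for all $n\ge4$ and all densities $f\in L_2(\mathbb R^p)$.*

**Proof.** Multiply the observations by $b>0$ and divide all windows by $b$. This gives a rule of the same form and multiplies both sides of (8) by $b^{-p}$. Our constants depend neither on $\mathcal A$ nor on the dense sequence, so we may assume $\|f\|=1$.

For $\theta=(K^0,a_0I)$ we have $\|f_n(\cdot,\theta)\|^2\le Ca_0^p$, whatever sample the estimate is computed from. Hence

$$\big|\|f_n(\cdot,\theta)-f\|^2-1\big|\le\delta+Ca_0^p,\qquad|U(\theta)-1|\le\delta+Ca_0^p.\tag{9}$$

If $m<4p$, then $n\le C$, and (6) and (9) give (8). Let $m\ge4p$. Below, the constants in $O(\delta)$ are absolute.

Choose $G_1=K_A$ from the dense sequence with $M(G_1)\le U_n^*+C/n$, as (2) permits. Put $G_*=G_1$ if $G_1$ is a candidate and $M(G_1)\le1-\delta$. Otherwise put $G_*=0$. Then

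$$EM(G_*)\le(1+2\delta)M(G_1)+C/n .$$

This follows from Lemma 2 if $M(G_1)\le1-\delta$, and from $M(0)=1$ otherwise.

For every $G$,

$$\lambda_G\varphi_1-\tilde\lambda_G\varphi_2=\lambda_G(\varphi_1-\varphi)-\tilde\lambda_GZ+(\lambda_G-\tilde\lambda_G)\varphi.\tag{10}$$

Together with (5) this yields

$$E\Pi(G_*)\le E\Pi(G_1)\le3\delta^6\Big(\frac{3\|G_1\|^2}{2m}+16\delta^2\|(1-\lambda_{G_1})\varphi\|^2\Big)\le\delta M(G_1).$$

Substitute $|\varphi_2|^2=|\varphi|^2+2\operatorname{Re}\bar\varphi Z+|Z|^2$ in the inequality $\Gamma(\hat G)\le\Gamma(G_*)+a_0^p$. By (5),

$$(1-9\delta)M(\hat G)+\Pi(\hat G)\le(1+9\delta)M(G_*)+\Pi(G_*)+\Delta(\hat G)+\Delta(G_*)+a_0^p .$$

Lemma 6 turns this into

$$(1-11\delta)M(\hat G)+\Pi(\hat G)\le(1+15\delta)M(G_*)+\Pi(G_*)+T/n+a_0^p .$$

Take expectations, and use (6) and Lemma 6 once more. We obtain

$$E\big[M(\hat G)+\Pi(\hat G)+\Delta(\hat G)\big]\le(1+O(\delta))U_n^*+C/n.\tag{11}$$

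By (2), (6) and (9), it follows that

$$U_n^*\le R_n'\le(1+O(\delta))U_n^*+C/n.\tag{12}$$

It remains to compare $R_n$ with $R_n'$. Condition on $X_1,\dots,X_{2m}$, which determine $\hat G$, and suppose $\hat G\ne0$. The transform of $f_n(\cdot,\hat\theta_n)-f$ is the sum of

$$h=(\lambda_{\hat G}-1)\varphi,\qquad e=\frac{2m}n\lambda_{\hat G}(\varphi_1-\varphi),$$

and a conditionally centred term with mean square norm $(1-2m/n)(U(\hat\theta_n)-\|h\|^2)$. So the conditional mean of $\|f_n(\cdot,\hat\theta_n)-f\|^2$ differs from $U(\hat\theta_n)$ by at most $\delta M(\hat G)+2\|e\|^2/\delta$.

By the definition of $\Delta$, we have $\|\tilde\lambda_{\hat G}Z\|^2\le\|\hat G\|^2/m+\Delta(\hat G)$. Now (10) and (5) give, with $M,\Pi,\Delta$ evaluated at $\hat G$,

$$\|e\|^2\le12\delta^8\big(\delta^{-6}\Pi+2\delta^{-4}M+\Delta+16\delta^2M\big)\le12\delta^2(M+\Pi+\Delta).$$

The difference is therefore at most $25\delta(M+\Pi+\Delta)$. When $\hat G=0$, it is at most $2\delta M+Ca_0^p$ by (9). Thus (6) and (11) give

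$$|R_n-R_n'|\le O(\delta)U_n^*+C/n .$$

Together with (12) this proves (8). □

We turn to the converse. Let $\mathcal S$ be the set of densities in the Schwartz space. It is a complete metric space in the Schwartz topology. Let $\mathcal S_0$ consist of those members whose transform has bounded support. Convolution with a concentrated member of $\mathcal S_0$ shows that $\mathcal S_0$ is dense in $\mathcal S$.

**Lemma 7.** *Let $\mathcal K$ contain a flat kernel. Suppose that a rule has the following property: for every $f\in\mathcal S_0$ there is $C_f$ with*

$$P_f\{|\hat A_n|>C_f\}\to0.\tag{13}$$

*Then $\limsup\min(R_n,R_n')/U_n^*=\infty$ for all $f$ in a dense $G_\delta$ subset of $\mathcal S$.*

**Proof.** Fix $f\in\mathcal S_0$ and put $F=\operatorname{supp}\varphi$. Take $\omega\in\mathbb R^p$ so large that the sets $F$ and $F\pm\omega$ are disjoint, and $|\lambda_{K_A}|\le1/2$ on $S=F+\omega$ whenever $K\in\mathcal K$ and $|A|\le C_f$.

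For $\gamma>0$ and $n\ge\gamma^2$ the function

$$g_n(x)=f(x)\big(1+\gamma n^{-1/2}\cos(\omega\cdot x)\big)$$

is a density, and $g_n\to f$ in $\mathcal S$. The flat kernel with a suitable scalar window is unbiased for all these densities. Hence $nU_n^*\le C'$ under $g_n$, with $C'$ independent of $\gamma$ and $n$.

The likelihood ratio of the sample has second moment at most $(1+\gamma^2/n)^n\le e^{\gamma^2}$ under $f$. So (13) also holds under $g_n$.

On $S$ the transform of $g_n$ is $\gamma\varphi(t-\omega)/(2\sqrt n)$. Let $Z_n$ be the centred empirical characteristic function of the whole sample. On the event $|\hat A_n|\le C_f$,

$$\sqrt{nU(\hat\theta_n)}\ge\frac{\gamma\|f\|}4,\qquad\sqrt n\,\|f_n(\cdot,\hat\theta_n)-g_n\|\ge\frac{\gamma\|f\|}4-\sqrt n\,\|Z_n\mathbf 1_S\| .$$

Here $nE\|Z_n\mathbf 1_S\|^2\le\mu(S)$. For large $\gamma$, and then all large $n$, we obtain $n\min(R_n,R_n')\ge\gamma^2\|f\|^2/128$ under $g_n$.

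Since $\gamma$ is arbitrary, each of the sets

$$O_j=\{f\in\mathcal S:\ \min(R_n,R_n')>jU_n^*\text{ for some }n\ge j\}$$

is dense. These sets are also open. Indeed, $R_n$ and $R_n'$ are lower semicontinuous in $f$ by Fatou's lemma, while $U_n^*$ is an infimum of continuous functions. Baire's theorem completes the proof. □

**Theorem 2.** *Let $\mathcal K$ be a set of kernels, compact in $L_1\cap L_2$, and let $\mathcal A$ contain the scalar windows. The following statements are equivalent.*

*(a) No kernel in $\mathcal K$ is flat.*

*(b) There is a rule satisfying the uniform relation (1).*

*(c) There is a rule with $R_n'/U_n^*\to1$ for each $f\in\mathcal S$.*

*Suppose in addition that $\mathcal K=\{K\}$, that $\mathcal A$ consists of the scalar windows, and that $\lambda_K$ is real and nonincreasing along each ray from the origin. Then they are also equivalent to:*

*(d) There is a rule with $\limsup R_n/U_n^*\le1$ for each $f\in\mathcal S$.*

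**Proof.** Assume (a). By Theorem 1, the supremum in (1) can be made at most $\eta+C(p,\mathcal K,\eta)/\varrho_n$. By Lemma 1, $\varrho_n\to\infty$. Let $\eta=\eta_n$ tend to zero so slowly that $C(p,\mathcal K,\eta_n)/\varrho_n\to0$. This choice depends only on $p$ and $\mathcal K$, and it proves (b). Clearly (b) implies (c) and (d).

Now let $\mathcal K$ contain a flat kernel, and fix $f\in\mathcal S_0$. By Lemma 7 it suffices to show that a rule as in (c), or as in (d), must satisfy (13).

Consider (c). The flat kernel is unbiased for some window $aI$, so $nU_n^*$ is bounded. Since $U(\hat\theta_n)\ge U_n^*$, (c) implies $U(\hat\theta_n)/U_n^*\to1$ in probability. By (2), with probability tending to 1 the value of $nM$ at the selected pair is below a fixed constant. Rescale so that $\|f\|=1$ and apply Lemma 3 with $A'=aI$. This gives (13).

Consider (d), under the additional assumptions. Write $\hat A_n=\hat a_nI$ and $\lambda_a(t)=\lambda_K(t/a)$. Then $0\le\lambda_a\le1$, and $\lambda_a$ is nondecreasing in $a$. Let $a_1>0$ be the least $a$ with $(1-\lambda_a)\varphi\equiv0$. We have

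$$\limsup nR_n\le\limsup nU_n^*\le W:=\int\lambda_{a_1}^2(1-|\varphi|^2)\,d\mu.\tag{14}$$

Put $\zeta_n=\sqrt nZ_n$ and fix $a<a_1$. On the event $\hat a_n<a$, monotonicity gives

$$\|f_n(\cdot,\hat\theta_n)-f\|\ge\|(1-\lambda_a)\varphi\|-n^{-1/2}\|\lambda_a\zeta_n\| .$$

The right side tends in probability to a positive constant, while $R_n\to0$. Hence $P\{\hat a_n<a\}\to0$.

Let $F_a=\{t:(1-\lambda_a(t))\varphi(t)=0\}$. Choose a ball $S$ on which $\varphi=0$ and $\lambda_{a_1}\le1/2$. Then choose $a_2>a_1$ with $\lambda_{a_2}=1$ on $S$. Again by monotonicity,

$$n\|f_n(\cdot,\hat\theta_n)-f\|^2\ge\mathbf 1\{\hat a_n\ge a\}\int_{F_a}\lambda_a^2|\zeta_n|^2d\mu+\frac34\,\mathbf 1\{\hat a_n\ge a_2\}\int_S|\zeta_n|^2d\mu .$$

The moments $E\|\lambda_a\zeta_n\|^4$ are bounded, because $\lambda_a\zeta_n$ is a normalized sum of bounded, centred, independent vectors in a Hilbert space. So the mean of the first term tends to $\int_{F_a}\lambda_a^2(1-|\varphi|^2)\,d\mu$.

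This integral tends to $W$ as $a\uparrow a_1$. Indeed, if $t\notin\bigcup_{a<a_1}F_a$, then $t/a_1$ is the last point of its ray at which $\lambda_K=1$, and such points form a null set. It now follows from (14) that

$$E\Big[\mathbf 1\{\hat a_n\ge a_2\}\int_S|\zeta_n|^2d\mu\Big]\to0 .$$

By the central limit theorem in Hilbert space, $\int_S|\zeta_n|^2d\mu$ converges in law to the squared norm of a nonzero centred Gaussian vector. This limit is positive almost surely. Therefore $P\{\hat a_n\ge a_2\}\to0$, which is (13). □

**Corollary.** *Let a kernel $K$ be nonnegative, or compactly supported, or have $\int|x|^s|K|<\infty$ and a nonzero moment of some integer order $s\ge1$. Then for scalar windows, for diagonal windows and for arbitrary nonsingular windows there is a rule satisfying (1).*

Since $U_n^*\le U(K,a_n^0I)$, this strengthens Theorem 3 of [1]. It also covers the uniform, Epanechnikov and Bartlett kernels, which appear in [1] but do not satisfy the smoothness hypotheses of that theorem.

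We finally show that a rule other than cross-validation is needed. For $p=1$ write $f_n(x,a)$ for the estimate with window $a$, and put

$$CV(a)=\|f_n(\cdot,a)\|^2-\frac2{n(n-1)}\sum_{i\ne j}aK(a(X_i-X_j)).$$

We minimize it over $J_n=[n^{1/6},n^{1/4}]$, a range that contains the optimal order $n^{1/5}$.

**Theorem 3.** *Let $p=1$ and let $f$ be the standard normal density. There is an even, continuous, nonnegative kernel supported in $[-1,1]$ such that every rule minimizing $CV$ over $J_n$ has $\limsup R_n/U_n^*=\infty$.*

**Proof.** Let $\Lambda(x)=\max(1-|x|,0)$ and

$$K(x)=\Lambda(x)\Big(1+\sum_{k\ge1}\beta_k\cos\omega_kx\Big),\qquad0<\beta_k\le2^{-k},\quad\omega_k\in\{2\pi,4\pi,\dots\}.$$

Since $\lambda_\Lambda(\omega_k)=0$, the function $K$ and its partial sums $K^{(k)}$ are kernels of the required kind. The usual bias and variance bounds give $U_n^*=O(n^{-4/5})$. At step $k$ we choose $\beta=\beta_k$, a sample size $n=n_k>n_{k-1}$ and $\omega=\omega_k$, in this order. We take $n_0=1$ and $\beta_k=2^{-k}n_{k-1}^{-2}$.

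For a Lipschitz kernel with compact support, integration by parts bounds $\sup_x|f_n(x,a)-Ef_n(x,a)|$ by a constant times $a$ times the Kolmogorov distance between the empirical and true distributions. So $f_n(x,a)\to f(x)$ in probability, uniformly in $x$ and $a\in J_n$. For all our kernels,

$$CV(a)=\|f_n(\cdot,a)\|^2-\frac2n\sum_jf_n(X_j,a)+O(a/n).$$

Let $\varepsilon$ be a small absolute constant. Choose $n$ so large that $\beta^2n^{3/10}\ge k$, $n^{-3/4}\le\varepsilon\beta$, and with probability at least $3/4$ both of the following hold:

- the estimates with kernels $\Lambda$ and $K^{(k-1)}$ are uniformly within $\varepsilon\beta$ of $f$ for all $a\in J_n$;
- $\big|n^{-1}\sum_j f(X_j)-\|f\|^2\big|\le\varepsilon\beta$.

Fix a sample in this event. Passing from $K^{(k-1)}$ to $K^{(k)}$ adds $\beta\operatorname{Re}(e^{i\omega ax}g_a(x))$ to the estimate, where

$$g_a(x)=\frac an\sum_je^{-i\omega aX_j}\Lambda(a(x-X_j)).$$

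The functions $g_a$ and the estimates with kernel $K^{(k-1)}$ stay in a compact subset of $L_2$. By the Riemann–Lebesgue lemma, as $\omega\to\infty$, we have for the kernel $K^{(k)}$, uniformly in $a\in J_n$,

$$\|f_n(\cdot,a)-f\|^2\ge\tfrac12\beta^2\|g_a\|^2-o(1),\tag{15}$$

$$CV(a)=-\|f\|^2+\tfrac12\beta^2\|g_a\|^2-\frac{2\beta}n\sum_j\operatorname{Re}\big(e^{i\omega aX_j}g_a(X_j)\big)+O(\varepsilon\beta)+o(1).\tag{16}$$

The common almost periods of finitely many exponentials are relatively dense, and the length of $\omega J_n$ tends to infinity. So there is $a\in J_n$ with $e^{i\omega aX_j}=1+o(1)$ for all $j$. For this $a$, (16) gives

$$CV(a)\le-\|f\|^2-\tfrac32\beta\|f\|^2+O(\varepsilon\beta)+o(1).$$

Fix $\omega$ so large that, with probability at least $1/2$, our event occurs and all the terms $o(1)$ are below $1/n$. The later terms of the series for $K$ change $CV$ and the squared error by $O(1/n)$.

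On this event, (16) shows that every minimizer $\hat a$ of $CV$ for the kernel $K$ has $\sup|g_{\hat a}|\ge\|f\|^2/2$. The function $g_{\hat a}$ is Lipschitz with constant $\hat a^2\le\sqrt n$, so $\|g_{\hat a}\|^2\ge cn^{-1/2}$. By (15), with absolute constants $c,C$,

$$R_n\ge c\beta^2n^{-1/2}-C/n\ge ck\,n^{-4/5}-C/n\qquad(n=n_k).$$

The theorem is proved. □

Note. When $\mathcal K$ contains a flat kernel, Theorem 1 and Lemma 1 still bound $R_n/U_n^*$ by a constant, for all $n\ge4$ and all densities in $L_2$. We do not determine whether (d) implies (a) without the additional assumptions of Theorem 2. The constants above come from compactness, and no rate in (1) is claimed.
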